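\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textsf{Quantum capacity thresholds beyond the Gaussian boundary}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The amount of noise a channel can tolerate before its quantum capacity vanishes is unknown even for most Pauli channels. Codes in the symmetric subspace have recently led to a Gaussian criterion for positive capacity, which gives the best known lower bound $(2-\sqrt2)/4$ on the threshold of the 2-Pauli channel. We prove that a qubit channel which meets this criterion with equality has positive quantum capacity unless it is antidegradable. The Gaussian boundary is therefore a capacity threshold only where it touches the no-cloning bound. In particular, the threshold of the 2-Pauli channel is strictly larger than $(2-\sqrt2)/4$, and the Gaussian bound for the depolarizing channel is strictly exceeded in every dimension. We do not compute the size of these gains, and we do not improve the best reported value for the qubit depolarizing channel. The main step is to show that, on the boundary, sufficiently many channel uses transmit a $K$-dimensional system almost perfectly with heralded success probability $K^{-o(1)}$. This lets the channel carry the shield of its own private codes.
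\end{abstract}

\section{Introduction}

The quantum capacity of a channel is the number of qubits per use that can be sent through it with vanishing error. Its most basic feature is whether it is zero. For a family of channels with a noise parameter, the largest noise at which the capacity is still positive, understood as a supremum, is called the threshold.

A classical channel has positive capacity as soon as its output depends on its input. Nothing so simple holds for quantum channels. The coherent information is superadditive \cite{DSS98}, so a channel that looks useless on short blocks may be useful on long ones. Lower bounds on thresholds come from finding good inputs to many copies of the channel. The standard upper bound comes from no-cloning: the capacity is zero if the channel is \emph{antidegradable}, meaning that the environment can reproduce the receiver's output.

Agarwal, Kalra, Lee, Leung, Schaeffer, Sinha and Smith \cite{AKL26} improved the lower bounds for three families of Pauli channels by optimizing over inputs in the symmetric subspace. For large blocks, a qubit channel restricted to this subspace behaves like a bosonic Gaussian channel, and the capacity is positive whenever that Gaussian channel is not antidegradable \cite{ABL26b}. This leaves a gap between the boundary of the Gaussian criterion and the no-cloning bound. In this paper we show that wherever the two differ, the region of positive capacity extends across the Gaussian boundary.

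\subsection{Previous Work}

A Pauli channel is specified by the probabilities $(p_I,p_X,p_Y,p_Z)$ with which it applies each Pauli operator. The three families in \cite{AKL26} are the depolarizing channel $(1-3p,p,p,p)$, the independent X-Z channel $((1-p)^2,p(1-p),p^2,p(1-p))$ and the 2-Pauli channel $(1-2p,p,0,p)$. Following work on degenerate stabilizer codes \cite{DSS98,SS07,FW08} and permutation invariant codes \cite{BL25}, that paper obtained the lower bounds $0.064657$, $0.118371$ and $0.118067$ on their thresholds.

Ahmed et al.\ \cite{ABL26a} then found the Gaussian limit of the depolarizing channel, and Mele et al.\ \cite{MCF26} proved that every single-mode Gaussian channel that is not antidegradable has positive capacity. The resulting criterion for a general qubit channel is due to Ahmed et al.\ \cite{ABL26b}. Suppose $\cN$ acts on Bloch vectors as $r\mapsto\Lambda r+c$. For a unit vector $e$ with $\Lambda e+c\neq0$, set
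\begin{equation}\label{eq:Sigma}
\Sigma(\cN,e)=\tfrac12\,\bigl\|\Pi_{\Lambda e+c}\,\Lambda\,\Pi_e\bigr\|_2^2 ,
\end{equation}
where $\Pi_v$ projects onto the plane orthogonal to $v$ and $\|\cdot\|_2$ is the Frobenius norm. They show that the capacity is positive if $\Sigma(\cN,e)>1/2$ for some $e$. Their method is inconclusive for channels that are not antidegradable and have $\Sigma(\cN,e)\le1/2$ for all $e$.

For the independent X-Z and 2-Pauli channels the criterion holds exactly when
\[
p<p_G:=\frac{2-\sqrt2}{4}=0.1464466\ldots
\]
(taking $p\le 1/4$). The first channel is antidegradable at $p_G$, so its threshold is settled. The second becomes antidegradable only at $p=1/6$, and $p_G$ is the best lower bound we know of. For the depolarizing channel the criterion gives $3p<0.2196699$. According to the account in \cite{BLL26}, this value was also obtained by Yu, and Goel has reported positive capacity at $3p=0.22139222$. We know these two works only through that account.

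The closest precedent for our argument is Theorem 3 of Bhalerao et al.\ \cite{BLL26}, which shows that no fixed block length reaches the depolarizing threshold. Smith and Yard \cite{SY08} had turned private codes into quantum codes by sending the purifying system, or shield \cite{HHHO05}, through an erasure channel. In \cite{BLL26} the depolarizing channel carries the shield itself, using a mixed input whose coherent information is exactly zero. We borrow the idea of letting a channel carry its own shield. On the Gaussian boundary, however, no such input is given to us, and the shield has to be sent by other means.

\subsection{Our Results}

Our main result, Theorem \ref{thm:qubit}, settles the case of equality in the Gaussian criterion:
\begin{quote}
If $\cN$ is a qubit channel and $\Sigma(\cN,e)=1/2$ for some $e$, then $\cN$ has zero quantum capacity if and only if it is antidegradable.
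\end{quote}
Positivity of the capacity is an open condition. So at each point of the Gaussian boundary that is not antidegradable, the capacity is positive on a whole neighbourhood.

For Pauli channels on the boundary, the exceptions are exactly those whose two types of error are independent (Theorem \ref{thm:pauli}). The threshold of the 2-Pauli channel is therefore strictly larger than $p_G$ (Corollary \ref{cor:twopauli}). The Gaussian bound for the $d$-dimensional depolarizing channel is also strictly exceeded for every $d$ (Corollary \ref{cor:qudit}).

These gains are strict, but we give no numerical value for them, and we expect the margin our proof would yield to be extremely small. For the qubit depolarizing channel, we do not improve on the value reported by Goel.

The new ingredient is Theorem \ref{thm:transmit}, proved in Section \ref{sec:critical}. It says that a channel on the boundary sends a $K$-dimensional system with a heralded success probability that decays more slowly than every power of $K$. This loss is small enough to be absorbed by any private code (Theorem \ref{thm:activate}). In Section \ref{sec:thresholds} we show that a qubit channel on the boundary either has a private code or leaves an exact copy of its output in the environment.

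\section{Background}

\subsection{Quantum Capacity}

All spaces are finite dimensional, logarithms are natural unless a base is shown, and inner products are linear in the second argument. A channel $\cN$ from $A$ to $B$ has an isometric extension $V:A\to B\otimes E$ and a complementary channel $\cN^c$ from $A$ to $E$. We also write $V$ for its tensor powers, and we omit identity factors.

The coherent information of an input $\rho$ is $I_c(\cN,\rho)=S(\cN(\rho))-S(\cN^c(\rho))$, where $S$ is the von Neumann entropy. The quantum capacity is \cite{Llo97,Sho02,Dev05}
\[
\cQ(\cN)=\sup_{n,\rho}\tfrac1n I_c(\cN^{\otimes n},\rho).
\]
For fixed $n$ and $\rho$ the coherent information is continuous in $\cN$. Hence the set of channels with $\cQ>0$ is open.

We write $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$ for the fidelity. By Uhlmann's theorem, if $\Xi_0,\Xi_1$ are unit vectors in $B\otimes E$, the fidelity of their marginals on $E$ is the maximum of $|\ip{\Xi_0}{U\Xi_1}|$ over contractions $U$ on $B$.

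We say that $\cN$ \emph{carries a private bit} if for every $\epsilon>0$ there are $n$ and states $\rho_0,\rho_1$ on $A^{\otimes n}$ such that
\[
\tfrac12\|\cN^{\otimes n}(\rho_0-\rho_1)\|_1\ge1-\epsilon,
\qquad
\tfrac12\|(\cN^c)^{\otimes n}(\rho_0-\rho_1)\|_1\le\epsilon .
\]
Every channel with positive private capacity \cite{Dev05} has this property, as one sees by taking two codewords of a long private code.

\subsection{Probes and the Symmetric Subspace}

We only need the Gaussian limit at the level of two observables, and the following definition collects the relevant data.

\begin{definition}\label{def:probe}
A \emph{probe} for $\cN$ with \emph{gains} $a_1,a_2\ge0$ consists of orthonormal vectors $\psi,\phi\in A$ and Hermitian operators $O_1,O_2$ on $B$ such that $\Psi=V\psi$ and $\Phi=V\phi$ satisfy
\[
\ip{\Psi}{O_j\Psi}=0,\qquad \|O_j\Psi\|=1,\qquad
\ip{\Psi}{O_1\Phi}=a_1,\qquad \ip{\Psi}{O_2\Phi}=-ia_2 .
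\]
It is \emph{critical} if $a_1^2+a_2^2=1$ and $\ip{\Psi}{O_1O_2\Psi}=i\omega$ for a real $\omega\ne0$. It is \emph{supercritical} if $a_1^2+a_2^2>1$. A \emph{shielded probe} for $\cN$ is a probe for $\cN\otimes\mathrm{id}_R$, for some system $R$, in which $O_1$ acts on $B$ alone.
\end{definition}

By Cauchy--Schwarz, $a_1,a_2,|\omega|\le1$. Given a probe and a complex number $z=x_1+ix_2$, define on $n$ copies
\[
\psi_z=\Bigl(\psi+\frac{z}{\sqrt n}\,\phi\Bigr)^{\otimes n},\qquad
\Psi_z=V\psi_z,\qquad
\bar O_j=\frac1{\sqrt n}\sum_{k=1}^n O_j^{(k)},
\]
where $O_j^{(k)}$ acts on the $k$th output. The vector $\psi_z$ lies in the symmetric subspace, is a polynomial in $z$, and has norm at most $e^{|z|^2/2}$. Expanding one tensor factor to order $1/n$ gives, for fixed complex $\zeta,z,\theta_1,\theta_2$,
\begin{multline}\label{eq:clt}
\lim_{n\to\infty}\ip{\Psi_\zeta}{e^{\theta_1\bar O_1}e^{\theta_2\bar O_2}\Psi_z}\\
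=\exp\Bigl(\bar\zeta z+a_1\theta_1(z+\bar\zeta)-ia_2\theta_2(z-\bar\zeta)
+\tfrac12(\theta_1^2+\theta_2^2)+\theta_1\theta_2\ip{\Psi}{O_1O_2\Psi}\Bigr).
\end{multline}

We use two tests for whether $\bar O_j$ is near zero, one smooth and one sharp.

\begin{lemma}\label{lem:window}
For all $z\in\mathbb C$, all $\sigma,w>0$ and $j\in\{1,2\}$,
\begin{align}
\limsup_{n\to\infty}\ \log\bigl\|e^{-\bar O_j^2/(2\sigma)}\Psi_z\bigr\|
&\le\tfrac12|z|^2-a_j^2x_j^2+\sigma|z|^2,\label{eq:smooth}\\
\limsup_{n\to\infty}\ \log\bigl\|\mathbf 1[\,|\bar O_j|\le w\,]\,\Psi_z\bigr\|
&\le\tfrac12|z|^2-a_j^2x_j^2+w|x_j|.\label{eq:sharp}
\end{align}
\end{lemma}
\begin{proof}
For real $\theta$, Equation \eqref{eq:clt} gives $\ip{\Psi_z}{e^{\theta\bar O_j}\Psi_z}\to\exp(|z|^2+2\theta a_jx_j+\theta^2/2)$. For real $u$ we have $e^{-u^2/\sigma}\le e^{\theta u+\sigma\theta^2/4}$ and $\mathbf 1[|u|\le w]\le e^{\theta u+w|\theta|}$. Take $\theta=-2a_jx_j$ and use $a_j\le1$.
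\end{proof}

When $a_1^2+a_2^2=1$, the main terms in these bounds take a special form. With $q=\frac12-a_1^2$,
\begin{equation}\label{eq:shift}
\tfrac12|z|^2-a_1^2x_1^2=q\re z^2+a_2^2x_2^2,
\qquad
\tfrac12|z|^2-a_2^2x_2^2=q\re z^2+a_1^2x_1^2 .
\end{equation}
An entire function obeying both bounds is severely constrained. The next lemma, proved in Appendix \ref{app:tech}, is a stable version of the Phragm\'en--Lindel\"of argument behind Hardy's uncertainty principle \cite{Har33}.

\begin{lemma}\label{lem:hardy}
Let $M>0$ and $0\le\sigma<1/2$. Let $G$ be an entire function such that, for all $z$,
\[
\log|G(z)|\le x_1^2+\sigma|z|^2
\qquad\text{and}\qquad
\log|G(z)|\le M+x_2^2+\sigma|z|^2 .
\]
If $\sigma=0$, then $G$ is constant. If $\sigma>0$, then $\log|G(z)|\le7\sigma^{1/4}M$ whenever $|z|^2\le M$.
\end{lemma}

\section{Bounding Coherent Information}

Our final inputs have rank two, and we bound their coherent information by two fidelities. Estimates of this kind are also used in \cite{MCF26,ABL26b}.

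\begin{lemma}\label{lem:fid}
Let $\rho$ be the equal mixture of two pure inputs to a channel $\cN$. Let $F_B$ be the fidelity between their outputs and $F_E$ the fidelity between their environment states. Then
\[
I_c(\cN,\rho)\ge\tfrac12F_E^2-F_B .
\]
\end{lemma}
\begin{proof}
A pure input has equal output and environment entropies. Hence $I_c=\chi_B-\chi_E$, the difference of the two Holevo quantities. The Fuchs--van de Graaf bound on accessible information \cite{FG99} gives $\chi_B\ge(1-F_B)\log2\ge\log2-F_B$. The environment states have purifications with overlap $F_E$. By data processing and Pinsker's inequality, $\chi_E\le H_2\bigl(\frac{1-F_E}2\bigr)\le\log2-\frac12F_E^2$, where $H_2$ is the binary entropy.
\end{proof}

The following theorem, proved in Section \ref{sec:critical}, describes what a critical probe achieves on its own.

\begin{theorem}\label{thm:transmit}
Suppose $\cN$ has a critical probe, and let $0<\gamma<1$. For every sufficiently large integer $K$ there are a block length $N$, an isometry $J:\mathbb C^K\to A^{\otimes N}$, a contraction $C:B^{\otimes N}\to\mathbb C^K\otimes B^{\otimes N}$, a unit vector $\Omega\in(B\otimes E)^{\otimes N}$ and a number $t\in[K^{-\gamma},1]$ such that
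\[
\|CVJv-t\,v\otimes\Omega\|\le K^{-4}\|v\|\qquad\text{for all }v\in\mathbb C^K .
\]
\end{theorem}

The receiver can realize $C$ as one outcome of a measurement. That outcome has probability about $t^2\ge K^{-2\gamma}$, and when it occurs the state $v$ is recovered almost perfectly. We use this to send the shield of a private bit.

\begin{theorem}\label{thm:activate}
If $\cN$ has a critical probe and $\cM$ carries a private bit, then $\cQ(\cM\otimes\cN)>0$. In particular, a channel that has a critical probe and carries a private bit has positive quantum capacity.
\end{theorem}
\begin{proof}
Choose inputs $\rho_0,\rho_1$ to some $\cM^{\otimes n}$ whose outputs have fidelity at most $1/32$ and whose environment states have fidelity at least $1/2$. Purify both on a system of dimension $d\ge2$. Now take $r$ copies, so that the purifying system is $R=\mathbb C^K$ with $K=d^r$.

Let $\Gamma_0,\Gamma_1$ be the resulting pure states of $R$, the output of $\cM^{\otimes nr}$ and its environment. Fidelity is multiplicative, so there is a contraction $U$ on $R$ and that output with
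\[
|\ip{\Gamma_0}{U\Gamma_1}|\ge2^{-r}.
\]

Apply Theorem \ref{thm:transmit} with $\gamma=1/(2\log_2d)$ and $r$ large, so that $t^2\ge2^{-r}$. Encoding $R$ with $J$ gives two pure inputs to $\cM^{\otimes nr}\otimes\cN^{\otimes N}$. Their images under the isometric extension are $\Xi_i=VJ\,\Gamma_i$, where $VJ$ acts on $R$. Discarding the output of $\cN^{\otimes N}$ shows that $F_B\le32^{-r}$.

For the environment, we have $\|C\Xi_i-t\,\Gamma_i\otimes\Omega\|\le K^{-4}$. The contraction $C^\dagger UC$ acts only on the receiver's systems, so
\[
F_E\ge|\ip{C\Xi_0}{UC\Xi_1}|\ge t^22^{-r}-2K^{-4}\ge4^{-r}-2\cdot16^{-r}\ge\tfrac12\,4^{-r}.
\]
By Lemma \ref{lem:fid}, the coherent information is at least $\frac18 16^{-r}-32^{-r}$, which is positive for $r>3$. Padding with fixed pure inputs equalizes the numbers of uses of $\cM$ and $\cN$ and does not change the coherent information. For the last claim take $\cM=\cN$.
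\end{proof}

Private bits will come from shielded probes.

\begin{lemma}\label{lem:private}
A channel with a supercritical shielded probe carries a private bit.
\end{lemma}

The hypothesis says that the receiver has more Fisher information than the environment about a perturbation of a mixed input. The lemma is the mixed-input counterpart of the strict Gaussian criterion \cite{MCF26,ABL26b}, and the same Fisher information gap is used for assisted capacities in \cite{SSF26}. We claim no novelty for it, and give a proof in Appendix \ref{app:tech} for completeness.

\section{Threshold Results}\label{sec:thresholds}

By Theorem \ref{thm:activate} and Lemma \ref{lem:private}, a channel has positive quantum capacity if it has both a critical probe and a supercritical shielded probe. We now find such probes.

\subsection{Qubit Channels}

We use a form of the standard purification formula for the quantum Fisher information \cite{EMD11}. It is proved in Appendix \ref{app:tech}.

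\begin{lemma}\label{lem:split}
Let $\Psi\in H\otimes E$ be a unit vector and let $O$ be Hermitian on $H$. There are Hermitian operators $L$ on $E$ and $W$ on $H$ such that
\[
O\Psi=L\Psi+iW\Psi,\qquad \ip{\Psi}{W\Psi}=0,\qquad \ip{\Psi}{WO\Psi}=i\|W\Psi\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:qubit}
Let $\cN$ be a channel with qubit input and qubit output, acting on Bloch vectors as $r\mapsto\Lambda r+c$. Suppose $\Sigma(\cN,e)=1/2$ for a unit vector $e$ with $\Lambda e+c\ne0$. If $\cN$ is not antidegradable, then $\cN$ and all channels sufficiently close to it have positive quantum capacity.
\end{theorem}
\begin{proof}
Take the environment to be minimal, so that an operator $L$ on $E$ with $LV=0$ is zero. Write $\vec\sigma=(X,Y,Z)$.

\emph{Step 1: a critical probe.}
The singular value decomposition in \eqref{eq:Sigma} gives orthonormal vectors $e_1,e_2\perp e$ and $f_1,f_2\perp\Lambda e+c$ with
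\[
f_j\cdot\Lambda e_k=a_j\delta_{jk},\qquad a_j\ge0,\qquad a_1^2+a_2^2=1 .
\]
After changing the signs of both $e_2$ and $f_2$ if needed, $e_3:=e_1\times e_2$ equals $e$. Put $\tau_k=e_k\cdot\vec\sigma$ and $O_j=f_j\cdot\vec\sigma$. Then $\tau_1\tau_2=i\tau_3$, the $O_j$ are anticommuting Hermitian unitaries, and
\begin{equation}\label{eq:diag}
\tfrac12\tr(V^\dagger O_jV\,\tau_k)=a_j\delta_{jk}\qquad(j,k\in\{1,2\}).
\end{equation}
Let $\psi$ have Bloch vector $e$ and let $\phi=\tau_1\psi$. Since $\ip{\psi}{\vec\sigma\phi}=e_1-ie_2$, these data form a probe with gains $a_1,a_2$. It is critical, with $\omega=\pm|\Lambda e+c|$.

Both gains are positive. Indeed, if $a_1=1$ then $\Phi=O_1\Psi$, which gives $a_2=\omega\neq0$, a contradiction. If $a_2=1$ then $\Phi=-iO_2\Psi$, which gives $a_1=\omega\ne0$.

\emph{Step 2: two attempts at a shielded probe.}
Let $\psi'$ be maximally entangled between $A$ and a qubit $R$. Identify a linear map $T:A\to B\otimes E$ with the vector $T\psi'$. The inner product becomes $\ip{T}{T'}=\frac12\tr T^\dagger T'$, and right multiplication by $\tau_k$ becomes a Hermitian operator on $R$. The vector $\Psi'=V\psi'$ corresponds to $V$.

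Lemma \ref{lem:split}, with $H=B\otimes R$, gives Hermitian operators $L_1$ on $E$ and $W$ on $B\otimes R$ such that
\[
V\tau_1=L_1V+iW\Psi'.
\]
Put $b=\|W\Psi'\|$. The unit vector $O_2V\tau_3$ is obtained from $\Psi'$ by a Hermitian operator on $B\otimes R$, so its inner product with $L_1V$ is real. Using \eqref{eq:diag},
\[
\re\ip{O_2V\tau_3}{W\Psi'}=\im\ip{O_2V\tau_3}{V\tau_1}
=\im\tfrac12\tr(V^\dagger O_2V\,\tau_1\tau_3)=-a_2 .
\]
Hence $b\ge a_2$, with equality only if $W\Psi'=-a_2O_2V\tau_3$.

Suppose $b>a_2$. Take the input vectors $\psi'$ and $\tau_1\psi'$, and let $m=\ip{\Psi'}{O_1\Psi'}$. Since $\ip{V}{O_1V\tau_1}=a_1>0$, we have $|m|<1$. The observables $(O_1-m)/\sqrt{1-m^2}$ and $-W/b$ then give a shielded probe with gains $a_1/\sqrt{1-m^2}$ and $b$. It is supercritical, so $\cQ(\cN)>0$ and we are done.

The same argument applies to $V\tau_2$ with the roles of $O_1$ and $O_2$ exchanged, using $\ip{O_1V\tau_3}{V\tau_2}=ia_1$. So we may assume that equality holds both times. There are then Hermitian operators $L_1,L_2$ on $E$ with
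\begin{equation}\label{eq:L}
L_1V=V\tau_1+ia_2O_2V\tau_3,\qquad L_2V=V\tau_2-ia_1O_1V\tau_3 .
\end{equation}

\emph{Step 3: the environment holds a copy of the output.}
The $L_j$ commute with the $O_k$. Applying \eqref{eq:L} twice therefore gives
\begin{gather}
L_1^2V=(1-a_2^2)V=a_1^2V,\qquad L_2^2V=(1-a_1^2)V=a_2^2V,\notag\\
L_1L_2V=-L_2L_1V=iV\tau_3+a_2O_2V\tau_1-a_1O_1V\tau_2+a_1a_2O_1O_2V.\label{eq:LL}
\end{gather}
By minimality, $L_1/a_1$ and $L_2/a_2$ are anticommuting Hermitian unitaries. So $\pi(O_j)=L_j/a_j$ defines a unital $*$-homomorphism $\pi$ from operators on $B$ to operators on $E$.

By \eqref{eq:diag}, $V^\dagger O_2V=a_2\tau_2+\alpha+\beta\tau_3$ with $\alpha,\beta$ real. Then \eqref{eq:L} gives
\[
V^\dagger L_1V=a_1^2\tau_1+ia_2(\alpha\tau_3+\beta).
\]
The left side is Hermitian, so $\alpha=\beta=0$. Arguing in the same way with $L_2$, we obtain
\[
V^\dagger O_jV=a_j\tau_j=V^\dagger\pi(O_j)V\qquad(j=1,2).
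\]
Now multiply \eqref{eq:LL} on the left by $V^\dagger$. The first three terms add up to $i(1-a_2^2-a_1^2)\tau_3=0$, so $V^\dagger\pi(O_1O_2)V=V^\dagger O_1O_2V$.

The operators $I,O_1,O_2,O_1O_2$ span all operators on $B$. Hence the adjoint of $\pi$ is a channel that maps $\cN^c(\rho)$ to $\cN(\rho)$ for every $\rho$. This makes $\cN$ antidegradable, contrary to the hypothesis. Thus $\cQ(\cN)>0$, and the claim about nearby channels follows from openness.
\end{proof}

\subsection{Independent X-Z Channel and 2-Pauli Channel}

For Pauli channels both probes can be written down, and the calculation also allows erasures. A Pauli channel multiplies $X$ by $\lambda_X=p_I+p_X-p_Y-p_Z$, and similarly for $Y$ and $Z$. Up to a permutation of the axes, the Gaussian boundary is $\lambda_X^2+\lambda_Z^2=1$. The bit flip and the phase flip are independent exactly when $p_Ip_Y=p_Xp_Z$.

\begin{theorem}\label{thm:pauli}
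Let $\cN$ be the Pauli channel $(p_I,p_X,p_Y,p_Z)$ followed by an erasure with probability $1-s$, where $0<s\le1$.
\begin{enumerate}
\item If $s(\lambda_X^2+\lambda_Z^2)\ge1$ and $p_Ip_Y\ne p_Xp_Z$, then $\cN$ and all channels sufficiently close to it have positive quantum capacity.
\item If $s=1$ and $\lambda_X^2+\lambda_Z^2=1$, then $\cQ(\cN)=0$ if and only if $p_Ip_Y=p_Xp_Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $(\tau_1,\tau_2,\tau_3)=(Z,X,Y)$ and $(\lambda_1,\lambda_2,\lambda_3)=(\lambda_Z,\lambda_X,\lambda_Y)$. On the output, extend each $\tau_j$ by zero on the erasure flag. Put
\[
u=\lambda_2-\lambda_1\lambda_3,\qquad v=\lambda_3-\lambda_1\lambda_2=4(p_Ip_Y-p_Xp_Z).
\]

For the first part, the receiver can erase further qubits, so we may assume $s(\lambda_1^2+\lambda_2^2)=1$. A Pauli operator on the output changes the signs of two of the $\lambda_j$ and preserves $|v|$, so we may also assume $\lambda_1,\lambda_2\ge0$.

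The condition $v\ne0$ rules out two degenerate cases. If $\lambda_1=1$, then $p_X=p_Y=0$ and $v=0$. If $\lambda_3=0$, then $4p_Y=1-\lambda_1-\lambda_2\ge0$ together with $\lambda_1^2+\lambda_2^2\ge1$ forces $\lambda_1\lambda_2=0$, and again $v=0$. So $\lambda_1<1$ and $\lambda_3\ne0$.

Let $\psi$ be the $+1$ eigenvector of $\tau_3$, let $\phi=\tau_1\psi$, and let $O_j=\tau_j/\sqrt s$. This is a critical probe with $a_j=\sqrt s\,\lambda_j$ and $\omega=\lambda_3$.

For the shielded probe, let $\psi$ be the singlet on $A\otimes R$, let $\phi=(\tau_1\otimes I)\psi$, and keep $O_1$, whose gain is again $\sqrt s\,\lambda_1$. Let
\[
W=v\,\tau_3\otimes\tau_2-u\,\tau_2\otimes\tau_3,
\qquad
\Gamma=u\lambda_2+v\lambda_3=(1-\lambda_1^2)\lambda_2^2+v^2>0 .
\]
From $\ip{\psi}{(\tau_j\otimes\tau_k)\psi}=-\delta_{jk}$ we get
\[
\ip{\Psi}{W\Psi}=0,\qquad
\ip{\Psi}{W\Phi}=-is\Gamma,\qquad
\|W\Psi\|^2=s(u^2+v^2+2uv\lambda_1)=s(1-\lambda_1^2)\Gamma .
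\]
With $O_2=W/\|W\Psi\|$, the squared gains add up to
\[
s\lambda_1^2+\frac{s\Gamma}{1-\lambda_1^2}=1+\frac{sv^2}{1-\lambda_1^2}>1 .
\]
This proves the first part.

For the second part it remains to treat $v=0$. By \cite{CJK14}, a two-qubit state $\rho_{AB}$ has a symmetric extension to two copies of $B$ if and only if $\tr\rho_B^2\ge\tr\rho_{AB}^2-4\sqrt{\det\rho_{AB}}$. Applied to the Choi state, this says that a Pauli channel is antidegradable if and only if $\sum_Pp_P^2-4\sqrt{p_Ip_Xp_Yp_Z}\le1/2$. When $v=0$ the four probabilities are $(1\pm\lambda_1)(1\pm\lambda_2)/4$, and the left side equals $(\lambda_1^2+\lambda_2^2)/2=1/2$.
\end{proof}

\begin{corollary}\label{cor:twopauli}
There is a $\delta>0$ such that the 2-Pauli channel $(1-2p,p,0,p)$ has positive quantum capacity for all $0\le p\le\frac{2-\sqrt2}{4}+\delta$.
\end{corollary}
\begin{proof}
Here $\lambda_X=\lambda_Z=1-2p$, and $p_Ip_Y=0\ne p^2=p_Xp_Z$ for $p>0$. Theorem \ref{thm:pauli} covers $0<p\le p_G$ and a neighbourhood of $p_G$.
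\end{proof}

At $p=p_G$ the independent X-Z channel has the same $\lambda_X$ and $\lambda_Z$ as the 2-Pauli channel, and it too has a critical probe. Its capacity is zero because it has no private bit. By Theorem \ref{thm:activate}, its tensor product with any channel of positive private capacity has positive quantum capacity.

\subsection{Depolarizing Channels}

Let $\mathcal D_{d,\lambda}(\rho)=\lambda\rho+(1-\lambda)I/d$ on $\mathbb C^d$. As noted in \cite{ABL26b}, restricting the input to two dimensions gives a qubit depolarizing channel followed by an erasure. The Gaussian criterion for that channel reads $\lambda>\lambda_d$, where
\[
\lambda_d=\frac{d-2+\sqrt{d^2+12d+4}}{4d}.
\]

\begin{corollary}\label{cor:qudit}
For every $d\ge2$ there is a $\delta_d>0$ such that $\cQ(\mathcal D_{d,\lambda})>0$ for all $\lambda_d-\delta_d\le\lambda\le1$.
\end{corollary}
\begin{proof}
Let $0<\lambda<1$. Restrict the input to a two-dimensional subspace, and let the receiver declare an erasure when the output is found outside it. This gives the channel of Theorem \ref{thm:pauli} with $s=\lambda+2(1-\lambda)/d$ and $\lambda_X=\lambda_Y=\lambda_Z=\lambda/s\in(0,1)$. Hence $4(p_Ip_Y-p_Xp_Z)=\lambda_Y-\lambda_X\lambda_Z\ne0$. The remaining hypothesis is $2\lambda^2\ge s$, which is equivalent to $\lambda\ge\lambda_d$.
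\end{proof}

For $d=2$ this is weaker than the value reported by Goel. For $d\ge3$ we know of no earlier bound beyond $\lambda_d$.

\section{Criticality}\label{sec:critical}

In this section we prove Theorem \ref{thm:transmit}. The idea is to find an input $h$ and an operator at the receiver that behaves like a creation operator acting on the vacuum. It should map $Vh$ to a vector with a sizeable component in the range of $V$, while its adjoint nearly annihilates $Vh$. A single excitation placed in one of $K$ positions can then be detected coherently, without false alarms from the other positions.

\begin{lemma}\label{lem:ladder}
Suppose $\cN$ has a critical probe, and let $0<\gamma<1$. For every sufficiently large $M$ there are $n$, a vector $h\in A^{\otimes n}$, a unit vector $g\in A^{\otimes n}$ and Hermitian contractions $P_1,P_2$ on $B^{\otimes n}$ such that
\[
\|P_1Vh\|\le e^{-M},\qquad \|P_2Vh\|\le1,\qquad |\ip{Vg}{P_1P_2Vh}|\ge e^{-\gamma M}.
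\]
\end{lemma}
\begin{proof}
Let $\kappa=\omega^2/(1+\omega^2)>0$. Fix $\sigma\in(0,1/2)$, independently of $M$, such that
\begin{equation}\label{eq:sigma}
7\sigma^{1/4}<\kappa^2\gamma/4 .
\end{equation}
Put $P_j=e^{-\bar O_j^2/(2\sigma)}$, $z_0=e^{i\pi/4}\sqrt{\gamma M/2}$, $\zeta=\kappa z_0$ and $g=\psi_\zeta/\|\psi_\zeta\|$. Consider the linear functional
\[
\ell(h)=e^{-|\zeta|^2/2}\ip{\Psi_\zeta}{P_1P_2Vh}.
\]
It satisfies $|\ell(h)|\le|\ip{Vg}{P_1P_2Vh}|\le\|P_2Vh\|$. Fix $M$, and suppose that for no $n$ is there an $h$ as in the statement. We compute the limit of $\ell(\psi_{z_0})$ in two ways.

\emph{An upper bound.}
By rescaling $h$, for every $n$ and every $h$ we have
\[
|\ell(h)|\le e^{-\gamma M}\max\bigl(e^M\|P_1Vh\|,\|P_2Vh\|\bigr)
\le e^M\|P_1Vh\|+e^{-\gamma M}\|P_2Vh\|.
\]
By the Hahn--Banach theorem, $\ell=\ell_1+\ell_2$ for linear functionals with
\[
|\ell_1(h)|\le e^M\|P_1Vh\|,\qquad |\ell_2(h)|\le e^{-\gamma M}\|P_2Vh\| .
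\]
Since $\ell_1=\ell-\ell_2$, we also have $|\ell_1(h)|\le2\|P_2Vh\|$.

The polynomials $\ell_j(\psi_z)$ are bounded by $2e^{|z|^2/2}$, uniformly in $n$. By Montel's theorem, along a subsequence of $n$ the functions $e^{-qz^2}\ell_j(\psi_z)$ converge to entire functions $G_j$, where $q=\frac12-a_1^2$. By \eqref{eq:smooth} and \eqref{eq:shift}, the function $G_1/2$ satisfies the hypotheses of Lemma \ref{lem:hardy}, and $\log|G_2(z)|\le-\gamma M+2|z|^2$. Since $|z_0|^2=\gamma M/2\le M$, we get
\begin{equation}\label{eq:upper}
|G_1(z_0)+G_2(z_0)|\le2e^{7\sigma^{1/4}M}+1 .
\end{equation}

\emph{The exact value.}
Insert $P_j=\sqrt{\sigma/2\pi}\int e^{-\sigma k^2/2}e^{ik\bar O_j}\,dk$ into $\ell$. By \eqref{eq:clt} and dominated convergence, $\ip{\Psi_\zeta}{P_1P_2\Psi_z}$ converges to
\[
\frac{\sigma}{2\pi}\iint\exp\Bigl(\bar\zeta z+ia_1k_1(z+\bar\zeta)+a_2k_2(z-\bar\zeta)
-\tfrac{1+\sigma}{2}(k_1^2+k_2^2)-i\omega k_1k_2\Bigr)\,dk_1\,dk_2 .
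\]
With $\Delta=(1+\sigma)^2+\omega^2$, this Gaussian integral equals
\[
\frac{\sigma}{\sqrt\Delta}\exp\Biggl(\bar\zeta z+
\frac{(1+\sigma)\bigl[a_2^2(z-\bar\zeta)^2-a_1^2(z+\bar\zeta)^2\bigr]+2\omega a_1a_2(z^2-\bar\zeta^2)}{2\Delta}\Biggr).
\]
At $z=z_0$ both $z^2$ and $\bar\zeta^2$ are imaginary, and $\bar\zeta z=\kappa|z_0|^2$. Since $a_1^2+a_2^2=1$, the exponent has real part
\[
\kappa|z_0|^2\Bigl(1-\frac{1+\sigma}{\Delta}\Bigr)\ge\kappa^2|z_0|^2 .
\]
The inequality holds because $\Delta/(1+\sigma)\ge1+\omega^2$ when $|\omega|\le1$. Including the factors $e^{-|\zeta|^2/2}$ and $|e^{-qz_0^2}|=1$, we find
\[
|G_1(z_0)+G_2(z_0)|\ge\frac{\sigma}{\sqrt\Delta}\,e^{\kappa^2\gamma M/4}.
\]
By \eqref{eq:sigma}, this contradicts \eqref{eq:upper} for all sufficiently large $M$.
\end{proof}

We now build the code. Single-excitation encodings were used for a similar purpose, with a particular qutrit channel, by Zhu and Wang \cite{ZW26}.

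\begin{proof}[Proof of Theorem \ref{thm:transmit}]
Apply Lemma \ref{lem:ladder} with $\gamma/8$ in place of $\gamma$ and with $M=7\log K$. We call the $n$ channel uses it provides a block.

\emph{Normalization.}
Put $h_0=h/\|h\|$, $H_0=Vh_0$ and $T_0=\|h\|P_1P_2$. Then $\|T_0H_0\|\le1$ and $\|T_0^\dagger H_0\|\le K^{-7}$, so $\mu=\ip{H_0}{T_0H_0}$ satisfies $|\mu|\le K^{-7}$. The vector $\eta=(T_0-\mu)H_0$ is orthogonal to $H_0$, and for large $K$,
\[
1\ge\|\eta\|\ge\|V^\dagger\eta\|\ge|\ip{Vg}{\eta}|\ge K^{-7\gamma/8}-K^{-7}\ge K^{-\gamma}.
\]
Define
\[
h_1=\frac{V^\dagger\eta}{\|V^\dagger\eta\|},\qquad H_1=Vh_1,\qquad
T=\frac{T_0-\mu}{\|\eta\|},\qquad H_*=TH_0 .
\]
Then $H_1$ and $H_*$ are unit vectors orthogonal to $H_0$, and $t:=\ip{H_*}{H_1}=\|V^\dagger\eta\|/\|\eta\|$ lies in $[K^{-\gamma},1]$. Moreover $T^\dagger H_0$ is orthogonal to $H_0$ and has norm at most $\epsilon:=K^{-6}$.

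\emph{Encoding.}
Take $K$ groups of $m$ blocks each, and let $\Omega=H_0^{\otimes Km}$. For $\xi\perp H_0$, let $W_j(\xi)$ be $m^{-1/2}$ times the sum of the $m$ vectors obtained from $\Omega$ by replacing one factor in group $j$ by $\xi$. Define $J\ket j$ in the same way from $h_0$ and $h_1$. Then $J$ is an isometry and $VJ\ket j=W_j(H_1)$.

\emph{Decoding.}
With $T_k$ denoting $T$ on block $k$, define
\[
D=\sum_{j=1}^K\ket j\otimes\frac1{\sqrt m}\sum_{k\in\text{group }j}T_k^\dagger,
\qquad C=2(I+DD^\dagger)^{-1}D .
\]
Both act only on the receiver's systems, and $C$ is a contraction because $2x/(1+x^2)\le1$. Write $\Omega_j=\ket j\otimes\Omega$, so that $D^\dagger\Omega_j=W_j(H_*)$.

Let $\xi\perp H_0$ be a unit vector, and expand $DW_j(\xi)$. The terms in which $T^\dagger$ acts on the block holding $\xi$ add up to $\ip{H_*}{\xi}\Omega_j$ plus a vector of norm at most $\|T\|/\sqrt m$.

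Every other term has norm at most $\epsilon/m$ and has exactly two factors orthogonal to $H_0$, namely $\xi$ and $T^\dagger H_0$. Terms with different unordered pairs of such blocks are orthogonal. So these terms contribute norm at most $\sqrt2\,\epsilon$ to the component along $\ket j$, and at most $\epsilon$ to each other component. For $m$ large, it follows that
\[
\|DW_j(\xi)-\ip{H_*}{\xi}\Omega_j\|\le\delta:=2\sqrt K\,\epsilon .
\]

Taking $\xi=H_*$ gives $\|(I+DD^\dagger)\Omega_j-2\Omega_j\|\le\delta$, and hence $\|2(I+DD^\dagger)^{-1}\Omega_j-\Omega_j\|\le\delta$. Taking $\xi=H_1$ now gives $\|CW_j(H_1)-t\Omega_j\|\le3\delta$. By linearity and Cauchy--Schwarz,
\[
\|CVJv-t\,v\otimes\Omega\|\le3\delta\sqrt K\,\|v\|=6K^{-5}\|v\|\le K^{-4}\|v\|
\]
for $K\ge6$.
\end{proof}

\appendix
\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:hardy}]
We may assume $G\not\equiv0$, so that $u=\log|G|$ is subharmonic. First let $\sigma>0$.

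Where $\min(x_1^2,x_2^2)\le\sigma|z|^2$, the hypotheses give $u\le M+2\sigma|z|^2$. The rest of the plane consists of four sectors, one in each quadrant, each of opening less than $\pi/2$. On their boundary rays $|x_1x_2|=\sqrt{\sigma(1-\sigma)}\,|z|^2$, so $u\le M+4\sqrt\sigma\,|x_1x_2|$ there. In each sector $|x_1x_2|$ is harmonic and $u\le2|z|^2$. The Phragm\'en--Lindel\"of principle therefore extends the boundary inequality to the sector. Hence
\begin{equation}\label{eq:PL}
u(z)\le M+2\sqrt\sigma\,|z|^2\qquad\text{for all }z .
\end{equation}
If the hypotheses hold with $\sigma=0$, then \eqref{eq:PL} holds for every small $\sigma>0$. In that case $G$ is bounded, and so constant.

For $\sigma>0$, let $v=u+\sigma\re z^2$ and $\varrho=\sigma^{-1/4}\sqrt M$. The function $v$ is subharmonic. It is at most $0$ on the imaginary axis by the first hypothesis, and at most $4M$ on the circle $|z|=\varrho$ by \eqref{eq:PL}. In either half of the disc cut by the imaginary axis, the harmonic measure of the arc at $z$ is
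\[
\frac2\pi\arctan\frac{2\varrho|x_1|}{\varrho^2-|z|^2}\le\frac4\pi\arctan\frac{|z|}{\varrho}\le\frac{4|z|}{\pi\varrho}.
\]
For $|z|^2\le M$ the maximum principle gives $v(z)\le\frac{16}\pi\sigma^{1/4}M$. Thus $u(z)\le v(z)+\sigma M\le7\sigma^{1/4}M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:private}]
Fix $0<\epsilon<1/10$ and use the notation of Section 2.2 for the shielded probe. Let $P_j=\mathbf 1[\,|\bar O_j|\le1/\epsilon\,]$ and $g=\psi^{\otimes n}$. The projector $P_1$ acts on $B^{\otimes n}$, and $P_2$ acts on $(B\otimes R)^{\otimes n}$. Chebyshev's inequality gives $\|(I-P_j)Vg\|\le\epsilon$.

We claim that for some $n$ there is a vector $h\in(A\otimes R)^{\otimes n}$ with
\begin{equation}\label{eq:h}
\|P_1Vh\|\le\epsilon,\qquad\|P_2V(h-g)\|\le\epsilon .
\end{equation}
Otherwise, for every $n$, the pair $(0,P_2Vg)$ is at distance at least $\epsilon$ from the subspace of pairs $(P_1Vh,P_2Vh)$. So there is a unit vector $(\xi_1,\xi_2)$ orthogonal to that subspace with $|\ip{\xi_2}{P_2Vg}|\ge\epsilon$. The polynomials
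\[
\ip{\xi_2}{P_2\Psi_z}=-\ip{\xi_1}{P_1\Psi_z}
\]
are bounded by $e^{|z|^2/2}$. A subsequence converges to an entire function $G$ with $|G(0)|\ge\epsilon$.

Both gains are positive, since each is at most $1$. Put $b_j^2=a_j^2/(a_1^2+a_2^2)<a_j^2$ and $q=\frac12-b_1^2$. By \eqref{eq:sharp}, and \eqref{eq:shift} applied to $b_1,b_2$,
\begin{align*}
\log|e^{-qz^2}G(z)|&\le b_2^2x_2^2-(a_1^2-b_1^2)x_1^2+|x_1|/\epsilon,\\
\log|e^{-qz^2}G(z)|&\le b_1^2x_1^2-(a_2^2-b_2^2)x_2^2+|x_2|/\epsilon .
\end{align*}
So a nonzero multiple of $e^{-qz^2}G(z)$ satisfies Lemma \ref{lem:hardy} with $\sigma=0$, and is constant. By the first bound it tends to zero along the real axis. Thus $G=0$, a contradiction, and the claim follows.

Let $\nu=\|h\|$. By \eqref{eq:h}, $\|P_2Vh-Vg\|\le2\epsilon$, so $\nu\ge\|P_2Vh\|\ge4/5$. Take $m=\lceil\nu^2/\epsilon\rceil$ blocks of $n$ uses. To prepare $\rho_0$, put $h/\nu$ in every block. To prepare $\rho_1$, replace the state of one uniformly random block by $g$. In both cases discard the systems $R$.

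The receiver measures $P_1$ on every block and guesses $1$ if any block accepts. For $\rho_0$ this happens with probability at most $m\epsilon^2/\nu^2\le2\epsilon$. For $\rho_1$ it happens with probability at least $1-\epsilon^2$.

For the environment we use the convex split argument of \cite{ADJ17}. Let $\alpha$, $\beta$ and $\beta'$ be the environment marginals of the unit vectors $Vh/\nu$, $Vg$ and $P_2Vh/\|P_2Vh\|$. Then $\frac12\|\beta-\beta'\|_1\le2\epsilon$. Since $P_2$ is a projector that does not act on the environment, $\beta'\le2\nu^2\alpha$. Let
\[
\Theta=\frac1m\sum_{k=1}^m\alpha^{\otimes(k-1)}\otimes(\beta'-\alpha)\otimes\alpha^{\otimes(m-k)}.
\]
Taking inverses on supports, Cauchy--Schwarz gives
\[
\|\Theta\|_1^2\le\tr\bigl[\Theta(\alpha^{\otimes m})^{-1}\Theta\bigr]
=\frac{\tr(\beta'\alpha^{-1}\beta')-1}{m}\le\frac{2\nu^2}{m}\le2\epsilon ,
\]
where the cross terms vanish because $\tr(\beta'-\alpha)=0$. The environment states of $\rho_0$ and $\rho_1$ are therefore at trace distance at most $2\epsilon+\sqrt\epsilon$. Since $\epsilon$ was arbitrary, the channel carries a private bit.
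\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let $\Psi=\sum_jc_j\ket j\ket{j'}$ be a Schmidt decomposition with $c_j>0$. Complete the vectors $\ket j$ to a basis of $H$, setting $c_j=0$ for the new ones. Define
\[
W_{jk}=i\,\frac{c_j^2-c_k^2}{c_j^2+c_k^2}\,O_{jk}\quad(c_j+c_k>0),
\qquad
L_{k'j'}=\frac{2c_jc_k}{c_j^2+c_k^2}\,O_{jk}\quad(c_jc_k>0),
\]
and set all other entries to zero. Both operators are Hermitian. The coefficient of $\ket j\ket{k'}$ in $L\Psi+iW\Psi$ is
\[
\frac{2c_j^2-(c_j^2-c_k^2)}{c_j^2+c_k^2}\,O_{jk}c_k=O_{jk}c_k ,
\]
so $L\Psi+iW\Psi=O\Psi$. The diagonal of $W$ vanishes, so $\ip{\Psi}{W\Psi}=0$.

Finally, $\ip{W\Psi}{O\Psi}=\sum_{j,k}\overline{W_{jk}}\,O_{jk}c_k^2$ is purely imaginary. It also equals $\ip{W\Psi}{L\Psi}+i\|W\Psi\|^2$, and the first of these terms is real because $W$ and $L$ commute. Hence it equals $i\|W\Psi\|^2$.
\end{proof}

\end{document}
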